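# A SHORT CONVERGENCE PROOF FOR THE BURKE–QIAN VARIABLE METRIC PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable metric proximal point algorithm of Burke and Qian seeks a zero of a maximal monotone operator $T$ on a Hilbert space by applying a linear transformation $H_k$ to an approximate proximal step. Their global convergence theorem assumes that a zero exists, that the errors are summable, and that $H_k$ moves the exact proximal step by no more than a prescribed amount. We give a short, self-contained proof based on one triangle inequality and one scalar estimate. The proof needs a weaker bound on $H_k$, and it yields weak convergence of the whole sequence without assuming that the solution set is bounded. Under their additional assumptions of a unique solution, Lipschitz continuity of $T^{-1}$ at the origin, and sufficiently small relative errors, the same estimate gives their linear convergence theorem. We also condense the proof of their characterization of superlinear convergence, which requires differentiability of $T^{-1}$ at the origin.

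**Key words.** maximal monotone operator, proximal point algorithm, variable metric, weak convergence, convergence rates

**AMS subject classifications.** Primary, 90C25; Secondary, 47H05, 47J25

## 1. Introduction

The proximal point algorithm (PPA) of Martinet [8] and Rockafellar [12] solves the inclusion $0\in T(z)$, for a maximal monotone operator $T$, by approximately taking the steps $d^k=(I+c_kT)^{-1}(z^k)-z^k$. To accelerate it, Burke and Qian [2] introduced the variable metric proximal point algorithm (VMPPA)

$$z^{k+1}=z^k+H_kw^k,\qquad w^k\approx d^k .$$

Their main result is the global convergence theorem [2, Theorem 17]. It assumes summable errors and a bound on $(H_k-I)d^k$ in terms of a nonempty bounded set $\Gamma$ of solutions. It concludes that the iterates are bounded, that $d^k\to0$, and that all weak cluster points are solutions. A further clause, credited there to Iusem, gives weak convergence when $\Gamma$ is the entire solution set, which must then be bounded. The purpose of this paper is to prove the theorem more simply.

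In [2], the proof begins with an inequality for squared distances, [2, Proposition 16]. This is derived by two separate arguments, according to whether $\|(H_k-I)d^k\|$ is above or below half of its permitted size. A second computation with squares brings in the errors, an argument by contradiction gives $d^k\to0$, and uniqueness of the weak cluster point is referred to [12]. The linear rate takes another chain of estimates.

We estimate the distance itself. Let $u$ be a solution and let $t=\|d^k\|/\|z^k-u\|$. The proximal step multiplies the distance to $u$ by at most $\sqrt{1-t^2}$. For $u\in\Gamma$, the transformation $H_k$ adds at most $t^2/2$ to this factor. The global and linear results then both come from

$$\sqrt{1-t^2}+\frac{t^2}{2}\le 1-\frac{t^4}{8}\qquad(0\le t\le1). \tag{1}$$

This eliminates the two cases, the second computation with squares, the indirect proof that $d^k\to0$, and the separate estimates for the linear rate.

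The argument also proves more. It uses only one point $\bar z$ of $\Gamma$, and the estimate holds for every solution that is at least as close to $z^k$ as $\bar z$ is. This is enough for weak convergence of the whole sequence. The extra assumptions in the last clause of [2, Theorem 17] can therefore be dropped.

Several ingredients are borrowed. The splitting of the step, and a first-order version of the bound on the square root in (1), already occur in the proof of [2, Proposition 16]. The treatment of summable errors and the identification of weak cluster points follow Rockafellar [12]. Our uniqueness argument modifies that of Opial [10] (see [1] for its history) by using the distance to the nearer of two solutions. In [6], Kohlenbach and Pinto study a different localization of Fejér monotonicity and obtain convergence under compactness or regularity assumptions. Our proof of the superlinear characterization is only a shorter arrangement of the argument in [2], which follows Dennis and Moré [5].

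We know of no earlier simplification of the proof in [2]. In [3], Burke and Qian go on to analyze Broyden and BFGS updates. The variable metric methods in [4, 7, 11, 13] put a self-adjoint metric inside the resolvent and restrict how it changes between iterations. In [14], Themelis and Patrinos globalize quasi-Newton directions by a safeguarded line search. The results in [4, 7, 11, 13, 14] thus concern other iterations.

Sections 2 and 3 recall the resolvent, the algorithm, and the hypotheses. The proof of the main theorem occupies sections 4 and 5, and section 6 treats rates of convergence. Apart from elementary Hilbert space theory, the only result used without proof is Minty's theorem, which is needed to define the algorithm.

Throughout, $\mathcal H$ is a real Hilbert space, $T:\mathcal H\rightrightarrows\mathcal H$ is maximal monotone, and $Z:=T^{-1}(0)$. We write $x_k=o(b_k)$ if $\|x_k\|\le\eta_kb_k$ for all large $k$, where $\eta_k\to0$. When the $b_k$ are positive, this says that $x_k/b_k\to0$.

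## 2. Monotone operators and the proximal step

Monotonicity of $T$ means that $\langle x-x',y-y'\rangle\ge0$ whenever $y\in T(x)$ and $y'\in T(x')$. Maximality means that no pair can be added to the graph of $T$ without losing this property. Minty's theorem [9] states that $(I+cT)^{-1}$ is then single-valued and defined on all of $\mathcal H$ for each $c>0$. Given $c_k>0$, put

$$D_k:=(I+c_kT)^{-1}-I .$$

We need two standard facts (cf. [12, Proposition 1]).

**PROPOSITION 1.** *Let $z\in\mathcal H$ and $d=D_k(z)$. Then*

$$-d/c_k\in T(z+d), \tag{2}$$

*and*

$$\|z+d-u\|^2+\|d\|^2\le\|z-u\|^2\qquad\text{for all }u\in Z. \tag{3}$$

*Proof.* Inclusion (2) restates $z\in(I+c_kT)(z+d)$. Since $0\in T(u)$, monotonicity gives $\langle z+d-u,d\rangle\le0$. Expanding $\|(z+d-u)-d\|^2$ now gives (3). ∎

## 3. The algorithm and its hypotheses

The VMPPA starts from any $z^0\in\mathcal H$. At iteration $k$ it selects a number $c_k\ge1$, a continuous linear transformation $H_k$ of $\mathcal H$, and an approximation $w^k$ to $d^k:=D_k(z^k)$. It then sets

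$$z^{k+1}:=z^k+H_kw^k .$$

The approximation criteria of [2] are

$$(\mathcal G)\qquad \max\{1,\|H_k\|\}\,\|w^k-d^k\|\le\epsilon_k,\quad\text{where }\sum_{k}\epsilon_k<\infty,$$

$$(\mathcal L)\qquad \|w^k-d^k\|\le\delta_k\|w^k\|,\quad\text{where }0\le\delta_k\to0 .$$

*Remark.* The implementable criteria $(\mathcal G')$ and $(\mathcal L')$ of [2] replace $\|w^k-d^k\|$ by $c_k\operatorname{dist}(0,T(z^k+w^k)+w^k/c_k)$. If $y\in T(z^k+w^k)+w^k/c_k$, then (2) and monotonicity give $\|w^k-d^k\|^2\le c_k\langle y,w^k-d^k\rangle$, so $\|w^k-d^k\|\le c_k\|y\|$ (cf. [12, Proposition 3]). Each primed criterion therefore implies the unprimed one, and all results below cover both.

Burke and Qian make two assumptions on the transformations.

**(H1)** Every $H_k$ has a continuous inverse.

**(H2)** For some nonempty closed bounded set $\Gamma\subset Z$ and all $k$ with $d^k\ne0$,

$$\|(H_k-I)d^k\|\le\frac{\|d^k\|^2}{2\sigma_k+3\|d^k\|},\qquad\text{where }\sigma_k:=\sup_{z\in\Gamma}\|z^k-z\| .$$

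For global and linear convergence we assume only the following.

**(H)** There is a point $\bar z\in Z$ such that, for all $k$,

$$\|z^k-\bar z\|\,\|(H_k-I)d^k\|\le\tfrac12\|d^k\|^2 .$$

Hypothesis (H2) implies (H) with any $\bar z\in\Gamma$, because $\|z^k-\bar z\|\le\sigma_k$. From now on we write $a_k:=\|z^k-\bar z\|$.

## 4. The Newton step

The next proposition bounds the effect of one iteration on the distance to a solution.

**PROPOSITION 2.** *Assume* (H). *Fix $k$, let $u\in Z$ satisfy $a:=\|z^k-u\|\le a_k$, and put $t:=\|d^k\|/a$, with $t:=1$ if $a=0$. Then $0\le t\le1$ and*

$$\|z^{k+1}-u\|\le\Big(1-\frac{t^4}{8}\Big)a+\|H_k(w^k-d^k)\| . \tag{4}$$

*Proof.* By (3), $\|d^k\|\le a$, so $t\le 1$. Write

$$z^{k+1}-u=(z^k+d^k-u)+(H_k-I)d^k+H_k(w^k-d^k).$$

On the right, the first term has norm at most $a\sqrt{1-t^2}$, by (3). The second has norm at most $at^2/2$, by (H) and $a\le a_k$. (Both terms vanish if $a=0$.) So (4) follows from the triangle inequality and (1). Finally, (1) holds because $1-t^2/2-t^4/8$ is positive and its square is $1-t^2+t^6/8+t^8/64$. ∎

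## 5. Global convergence

We now prove the main theorem.

**THEOREM 3.** *Let $\{z^k\}$ be generated by the VMPPA, and assume $(\mathcal G)$ and* (H). *Then $\{z^k\}$ is bounded, $\|D_k(z^k)\|\to0$, and $\{z^k\}$ converges weakly to a point of $T^{-1}(0)$.*

*Proof.* For $u\in Z$, set

$$m_k(u):=\min\{\|z^k-u\|,\ \|z^k-\bar z\|\}.$$

Apply Proposition 2 to whichever of $u$ and $\bar z$ is nearer to $z^k$. With $(\mathcal G)$, this gives $m_{k+1}(u)\le m_k(u)+\epsilon_k$. Thus $m_k(u)+\sum_{j\ge k}\epsilon_j$ is nonnegative and nonincreasing, and so $m_k(u)$ converges. In particular, $a_k=m_k(\bar z)$ converges and $\{z^k\}$ is bounded. Taking $u=\bar z$ in (4) and multiplying by $8a_k^3$, we get

$$\|d^k\|^4\le8a_k^3\,(a_k-a_{k+1}+\epsilon_k)\to0 .$$

Let $u$ be a weak cluster point of $\{z^k\}$. Whenever $y\in T(x)$, monotonicity and (2) give

$$\langle x-z^k-d^k,\ y+d^k/c_k\rangle\ge0 .$$

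Since $d^k\to0$ and $c_k\ge1$, the limit along a subsequence converging weakly to $u$ is $\langle x-u,y\rangle\ge0$. By maximality, $u\in Z$.

Suppose that $u\ne v$ are two weak cluster points, labeled so that $\|v-\bar z\|\le\|u-\bar z\|$. Then $u\ne\bar z$. The function

$$\varphi(x):=\min\{\|x-u\|^2-\|x-\bar z\|^2,\ 0\}$$

is weakly continuous, because the difference of squares is a continuous affine function of $x$. Since $u\in Z$, the sequence $\varphi(z^k)=m_k(u)^2-a_k^2$ converges. Hence

$$\varphi(v)=\varphi(u)=-\|u-\bar z\|^2 .$$

This is impossible, since both $\|v-u\|^2-\|v-\bar z\|^2$ and $0$ are strictly greater than $-\|u-\bar z\|^2$. The bounded sequence $\{z^k\}$ therefore has exactly one weak cluster point, and it converges weakly to that point. ∎

*Remark.* Since (H2) implies (H), Theorem 3 contains every assertion of [2, Theorem 17]. It does not require (H1), boundedness of $Z$, or $\Gamma=Z$.

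The constant $\frac12$ in (H) cannot be increased, even for exact steps in the plane.

**EXAMPLE 4.** Given $\kappa>\frac12$, choose $\theta\in(0,\pi/2)$ so small that

$$\rho:=\cos\theta+\kappa\sin^2\theta=1+(\kappa-\tfrac12)\theta^2+O(\theta^4)$$

exceeds $1$. On $\mathbb R^2=\mathbb C$, the skew linear operator $T(z)=i(\tan\theta)z$ is maximal monotone, with $Z=\{0\}$. Take $z^0\neq0$, $c_k=1$, and $w^k=d^k$, and let $H_k$ be multiplication by $1+i\kappa\sin\theta$. Then

$$d^k=-i(\sin\theta)e^{-i\theta}z^k,\qquad \|z^k\|\,\|(H_k-I)d^k\|=\kappa\|d^k\|^2,\qquad z^{k+1}=\rho e^{-i\theta}z^k .$$

Thus (H) holds with $\kappa$ in place of $\frac12$, but $\|z^k\|\to\infty$.

## 6. Convergence rates

In this section $Z=\{\bar z\}$. The regularity conditions of [2, 12] then take the following form.

**DEFINITION 5.** *The operator $T^{-1}$ is Lipschitz continuous at the origin with modulus $\alpha\ge0$ if, for some $\tau>0$,*

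$$\|z-\bar z\|\le\alpha\|y\|\qquad\text{whenever }y\in T(z)\text{ and }\|y\|\le\tau .$$

*It is differentiable at the origin, with continuous linear derivative $J$, if $T^{-1}(y)\neq\emptyset$ for $y$ near $0$ and $z=\bar z+Jy+o(\|y\|)$ as $y\to0$, uniformly over $z\in T^{-1}(y)$.*

Under $(\mathcal L)$, for large $k$ we have $\delta_k\le\frac12$ and hence $\|w^k\|\le2\|d^k\|$. Since $\|d^k\|\le a_k$ by (3), it follows that

$$\|w^k-d^k\|\le2\delta_ka_k\qquad\text{for all large }k. \tag{5}$$

### 6.1. Linear convergence

Lipschitz continuity keeps the ratio $t$ in Proposition 2 away from zero. This gives [2, Theorem 19], with (H) in place of (H1) and (H2).

**THEOREM 6.** *Let $\{z^k\}$ be generated by the VMPPA, and assume $(\mathcal G)$, $(\mathcal L)$,* (H), *and $\delta_k\|H_k\|\to0$. Suppose that $Z=\{\bar z\}$ and that $T^{-1}$ is Lipschitz continuous at the origin with modulus $\alpha$. Then, for all large $k$,*

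$$\|z^{k+1}-\bar z\|\le q_k\|z^k-\bar z\|,\qquad q_k:=1-\frac{1}{8(1+\alpha/c_k)^4}+2\delta_k\|H_k\| .$$

*In particular, $\limsup_kq_k\le1-\frac18(1+\alpha)^{-4}<1$, so $z^k\to\bar z$ strongly at a linear rate.*

*Proof.* By Theorem 3, $d^k\to0$. For large $k$, inclusion (2) and Lipschitz continuity therefore give

$$a_k\le\|d^k\|+\|z^k+d^k-\bar z\|\le(1+\alpha/c_k)\|d^k\| .$$

Hence (4) holds for $u=\bar z$ with $t\ge(1+\alpha/c_k)^{-1}$. By (5), its last term is at most $2\delta_k\|H_k\|a_k$. ∎

### 6.2. Superlinear convergence

The last result is [2, Theorem 20]. It uses neither $(\mathcal G)$ nor (H).

**THEOREM 7.** *Let $\{z^k\}$ be generated by the VMPPA with invertible $H_k$, and assume $(\mathcal L)$ and $\|D_k(z^k)\|\to0$. Suppose that $Z=\{\bar z\}$ and that $T^{-1}$ is differentiable at the origin with derivative $J$. Put*

$$s^k:=z^{k+1}-z^k,\qquad g^k:=\big[I-(I+c_k^{-1}J)H_k^{-1}\big]s^k .$$

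*Then $z^k\to\bar z$ superlinearly, that is, $a_{k+1}=o(a_k)$, if and only if $g^k=o(\|s^k\|)$.*

*Proof.* By (2), differentiability, and $\|d^k/c_k\|\le a_k$,

$$z^k-\bar z=-(I+c_k^{-1}J)d^k+o(a_k).$$

By (5) and $\|I+c_k^{-1}J\|\le1+\|J\|$, we may replace $d^k$ here by $w^k=H_k^{-1}s^k$. Adding $s^k$ to both sides then gives

$$z^{k+1}-\bar z=g^k+o(a_k). \tag{6}$$

Note also that $a_k-a_{k+1}\le\|s^k\|\le a_k+a_{k+1}$.

If $a_{k+1}=o(a_k)$, then $g^k=o(a_k)$ by (6), and $a_k\le2\|s^k\|$ for large $k$. Hence $g^k=o(\|s^k\|)$.

Conversely, if $g^k=o(\|s^k\|)$, then (6) gives $a_{k+1}\le\eta_k(a_k+a_{k+1})$ for large $k$, with $\eta_k\to0$. Hence $a_{k+1}=o(a_k)$, which also forces $a_k\to0$. ∎

## 7. Concluding remarks

The global and linear convergence theorems of Burke and Qian both follow from estimate (4). With summable errors, a bound on $H_k$ relative to a single solution is enough for weak convergence, and the constant in that bound is best possible. Like (H2), hypothesis (H) involves the distance to an unknown solution. We have not addressed how to enforce it in computation; for this and for choices of $H_k$, see [2, section 5] and [3].
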